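\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\op}{\mathrm{op}}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of Two-Stage Inference in Semiparametric Multilayered Sample Selection Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for participation and sorting can be built from penalized spline estimates of choice probabilities, with the smoothing chosen by restricted maximum likelihood. \citet{kim2026} proves that the selected smoothing parameters grow no faster than the sieve dimension, that the resulting two-step estimator is asymptotically linear and normal, and that its analytic variance estimator is consistent. I give a shorter and more elementary proof of all three conclusions, under slightly weaker conditions. The main step shows that the selected penalty disturbs the likelihood equation no more than sampling noise does. This yields the first-stage rate without a preliminary consistency argument. The proof needs no contraction inequality, no Kullback--Leibler projection, and no sup-norm bound on the second-stage regression.
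\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{heckman1979}, the usual remedy for sample selection has been to estimate a selection equation and add a function of its fitted values to the outcome regression. When individuals also sort among several categories, that function has several arguments, and the choice probabilities behind them call for flexible estimation. \citet{kim2026} fits these probabilities by penalized splines and the correction by a second spline basis. The main inference result of that paper, its Theorem~1, lets both bases grow and lets restricted maximum likelihood (REML) choose the smoothing parameters. It bounds those parameters, gives the influence function of the outcome coefficients, and justifies analytic standard errors.

This paper gives a simpler proof of that theorem. The proof covers fast and Laplace REML, every solution of their optimality conditions including boundary solutions, joint and separate selection equations, and both observed and working information in the variance formula. Apart from textbook facts about B-splines and sample means, it relies on one outside result, the law of large numbers for Gram matrices.

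The main obstacle is a circularity. REML bounds the product of a smoothing parameter and the squared roughness of the fit. To bound the parameter itself, one must know that the fit is not too smooth. That follows from consistency, but consistency seems to require a bound on the parameter. Kim breaks the circle with two rounds of localization in $L^1$, based on symmetrization and contraction, and then localizes a third time to obtain a rate. I observe that a fit can be too smooth only if its estimation error is large. In quantitative form, this bounds the effect of the penalty by a small multiple of the error itself. One use of concavity then gives the final rate, and the bound on the smoothing parameters follows from the rate.

Two further changes shorten the rest. I obtain the first-stage influence by multiplying the likelihood equation by one nonrandom matrix and expanding at the true index, so no pseudo-true parameter or expansion of an inverse Hessian is needed. I also treat the second stage in mean square. Kim bounds the largest residualized regressor through the decay of inverses of band matrices \citep{demko1984}. The rate conditions of the theorem make that bound unnecessary, even for variance estimation.

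The result belongs to the literature on series corrections for selection \citep{dahl2002,das2003,newey2009}, in which \citet{kimlee2026} treat binary selection with an unpenalized series first stage. Several devices used below are standard. Localization by convexity appears in \citet{hjort1993}. Perturbing a criterion along a Riesz representer appears in \citet{shen1997} and \citet{mammen1997}, and the resulting correction has the form derived by \citet{newey1994}. Bounding the remainder of a partially linear regression by a product of two errors follows \citet{donald1994}.

On data-selected smoothing, \citet{krivobokova2013} studies likelihood-based selection for penalized spline regression, and \citet{daehlen2026} derive the effect of tuning in models of fixed dimension. \citet[Supplementary Appendix~B.2]{wood2016} use the stationarity equation of Laplace REML to argue that penalization preserves consistency for slowly growing bases. The closest work is the proof in \citet{kim2026}, the only earlier proof of the theorem that I know. From it I take the trace estimates for REML, the idea of exploiting the positive roughness of the true index, and the basic least-squares and variance decompositions. Everything taken from it is proved again here.

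Section~\ref{sec:model} describes the model. Section~\ref{sec:inference} states the theorem and compares the two proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proof.

\section{The Multilayered Selection Model}\label{sec:model}

An individual has covariates $X\in\mathbb R^{d_X}$ and a category $D\in\{0,\ldots,K\}$. The outcome $Y$ is observed when $D\geq1$. Fix $k\geq1$, drop it from the notation, and put $T=\mathbf 1\{D=k\}$. The choice probabilities at $X=x$ are determined by an index $\eta_0(x)\in\mathbb R^{d_\eta}$. A known transformation of these probabilities gives the control $g_0(x)=g(x;\eta_0(x))$, and
\begin{equation}\label{eq:mean}
 E[Y\mid X,T=1]=X'\beta_0+\ell_0(g_0(X)).
\end{equation}
For example, $g_0$ may be a pair of cumulative probabilities under ordered sorting, or the vector of choice probabilities under multinomial sorting.\footnote{Kim writes $\lambda_{k0}$ for $\ell_0$, and $a$ and $J_j$ for the coefficient vector $\theta$ and roughness $R_j$ introduced below.} For selected observations, define
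\[
 \varepsilon=Y-X'\beta_0-\ell_0(g_0),\qquad
 \Pi(g_0)=E[X\mid g_0(X),T=1],\qquad U=X-\Pi(g_0),
\]
and let $Q=E[TUU']$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

The selection log likelihood $\mathcal L(D,\eta)$ comes from one of Kim's specifications: multinomial logit, separate binary logit or probit equations, a participation probit followed by a conditional probit, or a common-index ordered model with the cutpoints included in $\eta$. Separate equations are stacked by adding their log likelihoods. Write $s=\partial_\eta\mathcal L$, $H=-\partial^2_\eta\mathcal L$, and $I_0(X)=E[H(D,\eta_0(X))\mid X]$. I use the following properties of these likelihoods, with choice probabilities bounded away from zero and one.
\begin{enumerate}
\item[(L1)] Each $\mathcal L(d,\cdot)$ is concave and $C^3$ on an open convex set $\mathcal E$, and $\eta_0$ takes values in a compact subset of $\mathcal E$.
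\item[(L2)] $E[s(D,\eta_0(X))\mid X]=0$ and $I_0(X)\succeq cI$.
\item[(L3)] The null space of $H(d,\eta)$ does not depend on $\eta$.
\end{enumerate}
The curvature statements hold because $\mathcal L(d,\cdot)$ has a negative definite Hessian in the linear combinations of $\eta$ on which it depends, and these combinations determine $\eta$ as $d$ varies.\footnote{In the ordered model, let $F$ be the error distribution and $f$ its smooth density, with $(\log f)'$ strictly decreasing as in probit and logit. The ratio $\{f(b)-f(a)\}/\{F(b)-F(a)\}$ lies strictly between $(\log f)'(b)$ and $(\log f)'(a)$. Hence the negative Hessian of $\log\{F(b)-F(a)\}$ has positive row sums and negative off-diagonal entries, and so is positive definite.} The working information $W(d,\eta)$ is continuous and positive semidefinite, with $E[W(D,\eta_0(X))\mid X]=I_0(X)$. It is bounded in the binary, conditional-probit, and multinomial models for which Kim defines fast REML.

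\section{Estimation and Inference}\label{sec:inference}

Let $P_n$ denote the sample mean and $|\cdot|$ the Euclidean or Frobenius norm. Put $\|f\|_2^2=E|f|^2$, $\|f\|_n^2=P_n|f|^2$, and $\|f\|_T^2=P_nT|f|^2$.

\subsection{Two-step sieve estimation}

The first stage approximates $\eta_0$ by $\Psi_n'\theta$, where $\Psi_n(x)$ is a $q_n\times d_\eta$ matrix of basis functions. For a fixed number of positive semidefinite penalties $S_1,\ldots,S_M$, let
\begin{equation}\label{eq:first}
 \hat\theta_\lambda=\argmax_\theta\Big\{nP_n\mathcal L(D,\Psi_n'\theta)-\tfrac12\theta'S(\lambda)\theta\Big\},
 \qquad S(\lambda)=\sum_j\lambda_jS_j.
\end{equation}
The roughness measured by penalty $j$ is $R_j(\theta)=|S_j^{1/2}\theta|$.

The Laplace REML criterion is the maximum in \eqref{eq:first} plus
\[
 \tfrac12\log\det\nolimits_+S(\lambda)-\tfrac12\log\det\{N+S(\lambda)\},
 \qquad N=nP_n\Psi_nH(D,\Psi_n'\hat\theta_\lambda)\Psi_n',
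\]
where $\det_+$ is the product of the positive eigenvalues and $N+S(\lambda)$ must be nonsingular. Fast REML replaces the log likelihood by its quadratic working model at the fit. It thus forms $N$ from $W$ and holds $N$ fixed as $\lambda$ varies. A \emph{solution} is a Karush--Kuhn--Tucker point $\hat\lambda$ for maximizing the criterion over $[\lambda_{\min},\lambda_{\max}]^M$, together with $\hat\theta=\hat\theta_{\hat\lambda}$. For fast REML, the working model is the one built at $\hat\theta$. Any solution chosen from the selection data $\{(D_i,X_i)\}_{i\leq n}$ may be used.

Write $\hat\eta=\Psi_n'\hat\theta$, $S=S(\hat\lambda)$, and $A=N+S$. The likelihood equation is
\begin{equation}\label{eq:foc}
 P_n\Psi_ns(D,\hat\eta)=S\hat\theta/n.
\end{equation}
If $\hat\lambda_j>\lambda_{\min}$, the derivative of the criterion in $\log\lambda_j$ is nonnegative. By the envelope theorem, this says
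\begin{equation}\label{eq:kkt}
 \hat\lambda_jR_j(\hat\theta)^2\leq\tr\{(S^+-A^{-1})\hat\lambda_jS_j\}-\tr(A^{-1}\dot N),
\end{equation}
where $S^+$ is the Moore--Penrose inverse, $\dot N=\partial N/\partial\log\lambda_j$ for Laplace REML, and $\dot N=0$ for fast REML.

The second stage sets $\hat g=g(X;\hat\eta(X))$ and regresses $Y$ on $X$ and $\kappa_n$ splines $B_n(\hat g)$ among observations with $T=1$. Denote the slope by $\hat\beta$, the fitted spline by $\hat\ell$, and the residual by $\hat\varepsilon$. Let $\hat U$ be the residual from regressing $X$ on $B_n(\hat g)$ in the same sample.

\subsection{Inference}

The first-stage sieve lies in a closed linear space $\mathcal F\subset L^2$ of index functions. This space is a direct sum of finitely many closed component spaces, such as centered main effects and interactions, or one unrestricted function for each equation. Taking a component is therefore a bounded operation in $L^2$ \citep[see also][]{stone1994}. Each penalty acts on one component in one coordinate direction.

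First-stage errors reach the outcome equation through
\[
 h=TU\,\nabla\ell_0(g_0)'\,\partial_\eta g(X;\eta_0).
\]
Their representer $v^*$ is the $d_X\times d_\eta$ matrix function with rows in $\mathcal F$ that satisfies
\begin{equation}\label{eq:riesz}
 E[hf]=E[v^*I_0f]\qquad\text{for all }f\in\mathcal F.
\end{equation}
Equivalently, $v^*$ is the $I_0$-weighted projection of $E[h\mid X]I_0^{-1}$ on $\mathcal F$, which is Kim's definition.

\begin{assumption}[Sampling]\label{ass:sampling}
Observations are i.i.d.\ and satisfy \eqref{eq:mean}, with $P(T=1)>0$, $|X|\leq C$, $E[\varepsilon^2\mid X,T=1]\leq C$, and $Q\succ0$.
\end{assumption}

\begin{assumption}[First stage]\label{ass:first}
(i) Given the discrete covariates, the continuous ones have a density between $c$ and $C$ on the unit cube. The choice probabilities lie in $[c,1-c]$. Uniformly in $x$, the map $g(x;\cdot)$ has two bounded derivatives near $\eta_0(x)$.

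(ii) The sieve components are tensor splines of fixed degree at least three, with $m_n\to\infty$ nonrandom quasi-uniform knots per axis. They have at most $d_{\mathcal F}$ continuous arguments, and $q_n\asymp m_n^{d_{\mathcal F}}$. The basis satisfies $\|\Psi_n\|_\infty\leq C\sqrt{q_n}$ and $cI\preceq G_n\preceq CI$, where $G_n=E\Psi_n\Psi_n'$.

(iii) The penalties commute, as is automatic for those acting on different coefficient blocks. The least positive eigenvalue of each $S_j$ relative to $G_n$ is one. Uniformly in $n$, $R_j(\theta)$ is equivalent to the $L^2(dx)$ norm of the second derivative of the penalized component of $\Psi_n'\theta$ in the penalized direction. The bound $\lambda_{\min}$ is fixed.

(iv) The index $\eta_0\in\mathcal F$ has $C^2$ components, and none of its penalized second derivatives vanishes identically. It has a sieve approximant $\eta_n=\Psi_n'\theta_n$ with $\|\eta_n-\eta_0\|_2=O(\omega_{2n})$ and $\|\eta_n-\eta_0\|_\infty=O(\omega_{\infty n})$, where $\omega_{2n}=O(m_n^{-2})$.

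(v) The representer $v^*$ is bounded, its components have square-integrable second derivatives, and its $L^2$ distance from the sieve is $O(\omega_{vn})$, where
\[
 \omega_{vn}=O(m_n^{-2}),\qquad\sqrt{q_n}\,\omega_{vn}=O(1),\qquad\sqrt n\,\omega_{vn}\omega_{2n}\to0.
\]
\end{assumption}

The first-stage rates in mean square and in sup norm will be
\[
 \rho_n=\sqrt{q_n/n}+\omega_{2n},\qquad e_n=\sqrt{q_n}\,\rho_n+\omega_{\infty n}.
\]

\begin{assumption}[Second stage]\label{ass:second}
Given $T=1$, the control $g_0(X)$ has a density between $c$ and $C$ on a compact rectangle. Near this rectangle, $\ell_0$ is $C^2$ with bounded derivatives and $\Pi$ is Lipschitz. The vector $B_n$ consists of tensor B-splines of fixed degree at least three, multiplied by $\sqrt{\kappa_n}$, with $J_n\to\infty$ nonrandom quasi-uniform knots per axis. Let $\mathcal N_n$ be the set of points within $c_0/J_n$ of the rectangle, for some fixed $c_0>0$. Uniformly on $\mathcal N_n$, some splines $\ell_n$ and $\Pi_n$ satisfy
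\[
 |\ell_n-\ell_0|\leq a_n,\qquad|\nabla\ell_n-\nabla\ell_0|\leq b_n,\qquad|\Pi_n-\Pi|\leq CJ_n^{-s_X}.
\]
With $\bar c_n=J_n^{-s_X}+\sqrt{\kappa_n/n}+(1+J_n)\rho_n$,
\begin{align}
 a_n+b_n+\kappa_n\log n/n+J_ne_n&\to0,\label{eq:rate1}\\
 \sqrt n\,\{\bar c_n(a_n+\rho_n)+b_n\rho_n\}&\to0,\label{eq:rate2}\\
 J_n\{\sqrt{\kappa_n/n}+\rho_n+a_n\}&\to0.\label{eq:rate3}
\end{align}
\end{assumption}

Quasi-uniformity of the second-stage knots refers to the partition of the support rectangle, and the polynomial pieces in the outermost cells continue to $\mathcal N_n$. This convention makes the population Gram matrix well conditioned, which Kim's proof also requires.\footnote{Knots laid out on a larger set give the same spline space on $\mathcal N_n$, provided they stay more than $c_0/J_n$ from the faces of the rectangle.}

Assumptions~\ref{ass:sampling}--\ref{ass:second} collect the parts of Assumptions~3--5 in \citet{kim2026}, and of the normalizations preceding them, that the proof uses. The omitted conditions include a fourth moment and a variance lower bound for $\varepsilon$, a growth restriction on $\nabla^2\ell_n$, and the logarithm in $q_n^2\log q_n/n\to0$.

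To estimate the variance, let $\hat{\mathcal I}=P_n\Psi_nH(D,\hat\eta)\Psi_n'$, or the same matrix with $W$ in place of $H$. Define
\begin{gather*}
 \hat h=T\hat U\,\nabla\hat\ell(\hat g)'\,\partial_\eta g(X;\hat\eta),\qquad
 \hat\gamma=P_n\Psi_n\hat h',\qquad
 \hat\chi=\hat\gamma'(\hat{\mathcal I}+S/n)^{-1}\Psi_ns(D,\hat\eta),\\
 \hat\psi=T\hat U\hat\varepsilon-\hat\chi,\qquad \hat Q=P_nT\hat U\hat U',\qquad
 \hat{\mathcal V}=\hat Q^{-1}P_n\{(\hat\psi-P_n\hat\psi)(\hat\psi-P_n\hat\psi)'\}\hat Q^{-1}.
\end{gather*}

\begin{theorem}[Two-stage inference; \citealp{kim2026}]\label{thm:main}
Let Assumptions~\ref{ass:sampling}--\ref{ass:second} hold. If Laplace REML is used, suppose also that one compact subset of $\mathcal E$ contains the fitted indices of all solutions with probability tending to one. Put $\chi=v^*(X)s(D,\eta_0(X))$.
\begin{enumerate}
\item[(i)] The smoothing parameters satisfy $\max_j\hat\lambda_j=O_p(q_n)$, and
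\[
 \sqrt n(\hat\beta-\beta_0)=Q^{-1}\frac1{\sqrt n}\sum_{i=1}^n(T_iU_i\varepsilon_i-\chi_i)+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal V),
\]
where $\mathcal V=Q^{-1}\{E[TUU'\varepsilon^2]+E[\chi\chi']\}Q^{-1}$.
\item[(ii)] $\hat{\mathcal V}\to_p\mathcal V$.
\end{enumerate}
\end{theorem}

With separate binary equations, the REML criteria add, $\mathcal F$ is a product space, and $I_0$ is block diagonal. Equation~\eqref{eq:riesz} then splits by equation, so $\chi$ is the sum of the equation-specific influences. The proof never equates $I_0$ with the covariance of the score, and $E[\chi\chi']$ includes the covariances between equations.

\subsection{Using the roughness restriction}

Let $t=|\hat\theta-\theta_n|$ and $\hat R_j=R_j(\hat\theta)$. For $\hat\lambda_j>\lambda_{\min}$, the REML condition \eqref{eq:kkt} gives $\hat\lambda_j\hat R_j^2\leq Cq_n$ and $\hat\lambda_j\hat R_j\leq C\sqrt{nq_n}$. The positive roughness of $\eta_0$ gives $1\leq C(\hat R_j+t)$, however poor the fit. Multiplying the last inequality by $\hat\lambda_j\hat R_j/n$ yields
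\begin{equation}\label{eq:key}
 \frac{\hat\lambda_j\hat R_j}{n}\leq C\,\frac{\hat\lambda_j\hat R_j^2+\hat\lambda_j\hat R_j\,t}{n}
 \leq C\Big(\frac{q_n}n+\sqrt{\frac{q_n}n}\;t\Big).
\end{equation}
The left side controls the bias that the penalty introduces into the likelihood equation. The right side has the size of the sampling noise in that equation. The usual argument for an unpenalized concave likelihood therefore applies. Table~\ref{tab:compare} records what this and the later steps replace.

\begin{table}[htbp]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}}\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
Step & \citet{kim2026} & This paper\\
\midrule
Roughness of approximants & Quasi-interpolants, a Kullback--Leibler projection, and two sieve representers & One polynomial inequality on each knot interval\\
\addlinespace
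Smoothing bound and rate & A Lipschitz minorant, symmetrization, contraction, and three localizations & Inequality \eqref{eq:key} and one use of concavity\\
\addlinespace
First-stage expansion & A resolvent identity with an averaged Hessian, bounded uniformly in $\lambda$ & Equation \eqref{eq:foc} times a nonrandom matrix\\
\addlinespace
Second stage and variance & Mean-square bounds, and a bound on $\max_i|\hat U_i|$ from band-matrix theory & Mean-square bounds only\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

When the true selection index has curvature in every penalized direction, the REML conditions limit the penalty bias to the size of the sampling noise before anything is known about consistency. The first-stage rate then follows from concavity, and the rest of Kim's inference theorem from Taylor expansion and least-squares geometry. The smoothing rule enters only through the inequality in Lemma~\ref{lem:reml}, so the proof applies to any other rule, based on the selection data, that satisfies it.

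\appendix
\counterwithin{lemma}{section}
\counterwithin{prop}{section}

\section{Technical proofs}\label{sec:proofs}

\subsection{Notation and sample Gram matrices}

The hypotheses of Theorem~\ref{thm:main} are in force, and $n$ is large. I drop the subscript $n$ from $q,m,J,\kappa,\rho,\Psi,B$ and write w.h.p.\ for ``with probability tending to one.'' Put $\Delta=\hat\eta-\eta_0$, $s_0=s(D,\eta_0)$, and $H_0=H(D,\eta_0)$. The variables $s_0$, $H_0$, $TU$, and $h$ are bounded. Since $\sqrt{q/n}\leq\rho\leq\bar c_n$, conditions \eqref{eq:rate1}--\eqref{eq:rate2} and Assumption~\ref{ass:first}(v) give
\begin{equation}\label{eq:rates}
 q/\sqrt n\leq\sqrt q\,\rho\leq e_n\to0,\qquad
 \sqrt n\,\rho^2\to0,\qquad\sqrt q\,\bar c_n\to0,\qquad\sqrt n\,\omega_{vn}\rho=O(1).
\end{equation}

I use Rudelson's matrix law of large numbers in the following form \citep[Lemma~6.2]{belloni2015}. If $Z_1,\ldots,Z_n$ are i.i.d.\ positive semidefinite $p\times p$ matrices with $\|Z_i\|_{\op}\leq Cp$ and $\|EZ_i\|_{\op}\leq C$, and if $p\log p/n\to0$, then $\|P_nZ-EZ\|_{\op}\to_p0$.

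Applied to $\Psi\Psi'$, it shows that w.h.p.
\begin{equation}\label{eq:gram}
 \|\Psi'u\|_n\leq C|u|\quad\text{and}\quad|P_n\Psi f|\leq C\|f\|_n\qquad\text{for all $u$ and $f$},
\end{equation}
the second inequality being dual to the first. Apply it also to $\Psi H_0\Psi'$, whose mean $\mathcal I=E\Psi I_0\Psi'$ lies between $cI$ and $CI$. On a compact set $\mathcal K\subset\mathcal E$ containing the range of $\eta_0$, property (L3) and continuity give $cH(d,\tilde\eta)\preceq H(d,\eta)\preceq CH(d,\tilde\eta)$ for all $\eta,\tilde\eta\in\mathcal K$. Hence w.h.p.
\begin{equation}\label{eq:curv}
 cI\preceq P_n\Psi H(D,\eta(X))\Psi'\preceq CI\qquad\text{for every function $\eta$ with values in $\mathcal K$}.
\end{equation}
Finally, for any nonrandom function $\xi$ of $(D,X)$ with $\|\xi\|_2\leq C$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
 |P_n\Psi\xi-E\Psi\xi|=O_p(\sqrt{q/n}).
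\end{equation}

\subsection{The penalized first stage}

Define $w_n=\mathcal I^{-1}E[\Psi h']$ and $v_n=w_n'\Psi$. By \eqref{eq:riesz}, $v_n$ is the $I_0$-weighted projection of $v^*$ on the sieve. Thus $\|v_n-v^*\|_2=O(\omega_{vn})$ and $|w_n|\leq C$.

\begin{lemma}[Upper and lower roughness bounds]\label{lem:rough}
For every $j$: (i) $R_j(\theta_n)+R_j(w_n)\leq C$; (ii) $1\leq C\{R_j(\theta)+|\theta-\theta_n|\}$ for all $\theta\in\mathbb R^q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $\partial$ denote differentiation in the direction of penalty $j$.

(i) Let $f$ be the penalized component of $\eta_0$ or of a row of $v^*$, and let $f_n$ be the corresponding component of $\eta_n$ or $v_n$. Then $\|f_n-f\|_{L^2(dx)}\leq Cm^{-2}$. Fix the other arguments and consider one knot interval, with $L^2$ norm $\|\cdot\|$. The tangent line $L$ to $f$ at its left endpoint satisfies $\|f-L\|\leq Cm^{-2}\|\partial^2f\|$. On this interval $f_n-L$ is a polynomial of fixed degree. Rescaling to $[0,1]$ and using equivalence of norms gives
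\[
 \|\partial^2f_n\|\leq Cm^2\|f_n-L\|\leq Cm^2\|f_n-f\|+C\|\partial^2f\|.
\]
Square, sum over intervals, and integrate over the other arguments.

(ii) Let $f$ and $f_\theta$ be the penalized components of $\eta_0$ and $\Psi'\theta$. Because $\partial^2f\not\equiv0$, there is a smooth $\varphi$, compactly supported in the open cube, with $\int\varphi\,\partial^2f=1$. Integration by parts gives
\[
 1=\int\varphi\,\partial^2f_\theta+\int(f-f_\theta)\,\partial^2\varphi
 \leq C\{R_j(\theta)+|\theta-\theta_n|+\omega_{2n}\}.
\]
The last term tends to zero and can be absorbed on the left.
\end{proof}

The next lemma merges the trace estimates in Kim's Lemma~A.3 into one inequality for both criteria.

\begin{lemma}[The REML inequality]\label{lem:reml}
W.h.p., every solution satisfies $\hat\lambda_j(n+\hat\lambda_j)R_j(\hat\theta)^2\leq Cnq$ for each $j$ with $\hat\lambda_j>\lambda_{\min}$.
\end{lemma}

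\begin{proof}[Proof of Lemma~\ref{lem:reml}]
Work in an orthonormal basis that diagonalizes all the penalties. Let $\sigma_l$ and $\tau_l$ be the diagonal entries of $\hat\lambda_jS_j$ and $S$. Sums below run over the $l$ with $\sigma_l>0$. For these, $\tau_l\geq\sigma_l\geq c\hat\lambda_j$ by the normalization of $S_j$. Put $y=\hat\lambda_jR_j(\hat\theta)^2=\sum_l\sigma_l\hat\theta_l^2$.

The weights in $N$ are bounded under either criterion, so \eqref{eq:gram} gives $N\preceq\nu I$ with $\nu=Cn$. Hence $A^{-1}\succeq(\nu I+S)^{-1}$, and
\begin{equation}\label{eq:trace}
 \tr\{(S^+-A^{-1})\hat\lambda_jS_j\}\leq\sum_l\frac{\sigma_l}{\tau_l}\,\frac{\nu}{\nu+\tau_l}\leq\frac{Cnq}{n+\hat\lambda_j}.
\end{equation}
By \eqref{eq:kkt}, this proves the lemma for fast REML.

For Laplace REML, the compactness condition and \eqref{eq:curv} give $A\succeq N\succeq cnI$. The matrix $A^{-1}(\nu I+S)=I+A^{-1}(\nu I-N)$ therefore has bounded operator norm. Differentiating the likelihood equation in $\log\lambda_j$ gives $\dot\theta=-A^{-1}\hat\lambda_jS_j\hat\theta$, so
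\[
 |\dot\theta|^2\leq C\sum_l\frac{\sigma_l^2\hat\theta_l^2}{(\nu+\tau_l)^2}\leq\frac{Cy}{n+\hat\lambda_j}.
\]
The third derivatives of $\mathcal L$ are bounded on the compact set, and $\|\Psi'\dot\theta\|_\infty\leq C\sqrt q\,|\dot\theta|$. By \eqref{eq:gram}, $\|\dot N\|_{\op}\leq Cn\sqrt q\,|\dot\theta|$. Consequently,
\[
 |\tr(A^{-1}\dot N)|\leq Cq^{3/2}|\dot\theta|\leq\frac y2+\frac{Cq^3}{n+\hat\lambda_j}.
\]
Insert this and \eqref{eq:trace} into \eqref{eq:kkt}, and use $q^2\leq n$.
\end{proof}

\begin{prop}[Rates and smoothing parameters]\label{prop:rate}
W.h.p., $\max_j\hat\lambda_j\leq Cq$. Moreover,
\[
 |\hat\theta-\theta_n|+|S^{1/2}\hat\theta|/\sqrt n+\|\Delta\|_n=O_p(\rho),\qquad\|\Delta\|_\infty=O_p(e_n).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $u=\hat\theta-\theta_n$, $t=|u|$, and $z=|P_n\Psi s(D,\eta_n)|+\sqrt{q/n}$. By \eqref{eq:gram}, \eqref{eq:cheb}, and Markov's inequality,
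\[
 z\leq|P_n\Psi s_0|+C\|\eta_n-\eta_0\|_n+\sqrt{q/n}=O_p(\rho).
\]

\emph{The penalty.} Cauchy--Schwarz and Lemma~\ref{lem:rough}(i) give $\hat\lambda_j\theta_n'S_j\hat\theta\leq C\hat\lambda_j\hat R_j$. If $\hat\lambda_j>\lambda_{\min}$, Lemmas~\ref{lem:rough}(ii) and~\ref{lem:reml} bound this by
\[
 C(\hat\lambda_j\hat R_j^2+\hat\lambda_j\hat R_jt)\leq C(q+\sqrt{nq}\,t)\leq Cnz(z+t).
\]
If $\hat\lambda_j=\lambda_{\min}$, it is at most $\frac12\hat\lambda_j\hat R_j^2+C$. Since $nz^2\geq1$, summing over $j$ gives
\begin{equation}\label{eq:penalty}
 \theta_n'S\hat\theta\leq\tfrac12\hat\theta'S\hat\theta+Cnz(z+t).
\end{equation}

\emph{The likelihood.} By concavity, $\zeta\mapsto-u'P_n\Psi s(D,\eta_n+\zeta\Psi'u)$ is nondecreasing on $[0,1]$. While $\zeta t\sqrt q$ is below a small constant, the index stays in a fixed compact subset of $\mathcal E$, and \eqref{eq:curv} makes the derivative at least $ct^2$. Comparing the endpoints and using \eqref{eq:foc},
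\[
 c\,t\min(t,q^{-1/2})\leq u'P_n\Psi\{s(D,\eta_n)-s(D,\hat\eta)\}
 \leq zt+(\theta_n-\hat\theta)'S\hat\theta/n.
\]
Together with \eqref{eq:penalty}, this gives
\begin{equation}\label{eq:basic}
 c\,t\min(t,q^{-1/2})+\frac{\hat\theta'S\hat\theta}{2n}\leq Cz(z+t).
\end{equation}

\emph{The rates.} If $t>z$, then \eqref{eq:basic} implies $\min(t,q^{-1/2})\leq Cz$. Because $\sqrt q\,z\to_p0$, w.h.p.\ this forces $t\leq Cz$. Thus $t\leq Cz$ in either case, and \eqref{eq:basic} gives $\hat\theta'S\hat\theta/n\leq Cz^2$. The bounds on $\Delta=\Psi'u+(\eta_n-\eta_0)$ follow from \eqref{eq:gram} and $\|\Psi\|_\infty\leq C\sqrt q$.

Since $t\to_p0$, Lemma~\ref{lem:rough}(ii) gives $\hat R_j\geq c$ w.h.p. Lemma~\ref{lem:reml} then gives $\hat\lambda_j\leq\max(\lambda_{\min},Cq)$. None of the events used depends on which solution is chosen.
\end{proof}

Two consequences are needed later. By Lemma~\ref{lem:rough}(i) and the smoothness of $g$,
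\begin{equation}\label{eq:conseq}
 |S^{1/2}w_n|=O_p(\sqrt q),\qquad|\hat g-g_0|\leq C|\Delta|\quad\text{w.h.p.}
\end{equation}
Uniform consistency also shows that separately fitted cumulative probabilities are already ordered w.h.p., so rearranging them has no asymptotic effect.

\begin{prop}[First-stage influence]\label{prop:influence}
$P_nh\Delta=P_n\chi+o_p(n^{-1/2})$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:influence}]
Multiply \eqref{eq:foc} by $w_n'$. By \eqref{eq:conseq} and Proposition~\ref{prop:rate},
\[
 |P_nv_ns(D,\hat\eta)|\leq|S^{1/2}w_n|\,|S^{1/2}\hat\theta|/n=O_p(\rho^2).
\]
Now expand $s(D,\hat\eta)=s_0-H_0\Delta+O(|\Delta|^2)$. Since $v^*$ is bounded, the remainder contributes at most a constant times
\[
 P_n|v_n||\Delta|^2\leq C\|\Delta\|_n^2+\|v_n-v^*\|_n\|\Delta\|_n\|\Delta\|_\infty=O_p(\rho^2+\omega_{vn}\rho e_n).
\]
Both bounds are $o_p(n^{-1/2})$ by \eqref{eq:rates}. Also, $(v_n-v^*)s_0$ has mean zero and a second moment tending to zero. Therefore
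\[
 P_nv_nH_0\Delta=P_nv_ns_0+o_p(n^{-1/2})=P_n\chi+o_p(n^{-1/2}).
\]

It remains to bound $P_n\xi\Delta$, where $\xi=h-v_nH_0$ and $\|\xi\|_2\leq C$. Write
\[
 P_n\xi\Delta=(P_n\xi\Psi')(\hat\theta-\theta_n)+P_n\xi(\eta_n-\eta_0).
\]
The definition of $w_n$ gives $E\xi\Psi'=0$, so the first term is $O_p(\rho^2)$ by \eqref{eq:cheb}. By \eqref{eq:riesz}, the second has mean $E[(v^*-v_n)I_0(\eta_n-\eta_0)]=O(\omega_{vn}\omega_{2n})$. Its standard deviation is $O(\omega_{\infty n}/\sqrt n)$. All three orders are $o(n^{-1/2})$.
\end{proof}

\subsection{Splines at the estimated controls}

\begin{lemma}[Derivatives and residualization]\label{lem:second}
W.h.p., $P_nTB(\hat g)B(\hat g)'$ is nonsingular and every spline $f=B'\delta$ satisfies $\|\nabla f(\hat g)\|_T\leq CJ\|f(\hat g)\|_T$. Moreover, $\|\hat U-U\|_T=O_p(\bar c_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
I use three standard properties of B-splines \citep[Chapter~5]{devore1993}, which pass directly to tensor products. First, $cI\preceq E[TB(g_0)B(g_0)']\preceq CI$, and $|B|\leq C\sqrt\kappa$. Second, on $\mathcal N_n$ each basis function has gradient at most $CJ\sqrt\kappa$ and vanishes outside a box of side $C/J$. Third, a ball of radius $c_0/J$ meets a bounded number of these boxes.

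For a selected observation, let $f_i^\sharp$ be the supremum of $|\nabla f|$ over the ball of radius $c_0/J$ about $g_0(X_i)$. Let $Z_i$ be the diagonal matrix whose $l$th entry is $\kappa T_i$ if this ball meets the $l$th box, and zero otherwise. Then $T_i(f_i^\sharp)^2\leq CJ^2\delta'Z_i\delta$. Each entry is nonzero with probability at most $C/\kappa$, by the density bound, so $\|EZ_i\|_{\op}\leq C$. Apply the matrix law of large numbers to $Z$ and to $TB(g_0)B(g_0)'$. W.h.p., for all $\delta$,
\[
 \|f^\sharp\|_T\leq CJ|\delta|,\qquad\|f(g_0)\|_T\geq c|\delta|.
\]
Because $J\|\Delta\|_\infty=O_p(Je_n)=o_p(1)$, w.h.p.\ every $\hat g_i$ lies in its ball, and then
\begin{equation}\label{eq:shift}
 |f(\hat g)-f(g_0)|\leq Cf^\sharp|\Delta|.
\end{equation}
It follows that $\|f(\hat g)\|_T\geq(c-CJ\|\Delta\|_\infty)|\delta|\geq c|\delta|/2$. Since $|\nabla f(\hat g)|\leq f^\sharp$, the first two claims follow.

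Let $\mathsf P_B$ be the projection on $B(\hat g)$ in the selected sample. Then
\[
 \hat U-U=(I-\mathsf P_B)\Pi(g_0)-\mathsf P_BU.
\]
The first term has norm at most $\|\Pi(g_0)-\Pi_n(\hat g)\|_T=O_p(\rho+J^{-s_X})$. For the second, let $f(\hat g)$ be the projection of one coordinate $U^{(a)}$. By \eqref{eq:shift},
\[
 \|f(\hat g)\|_T^2=P_nTU^{(a)}f(\hat g)\leq\big\{|P_nTU^{(a)}B(g_0)|+CJ\|\Delta\|_n\big\}|\delta|.
\]
The average in braces has mean zero and is $O_p(\sqrt{\kappa/n})$. As $|\delta|\leq C\|f(\hat g)\|_T$, this gives $\|\mathsf P_BU\|_T=O_p(\sqrt{\kappa/n}+J\rho)$.
\end{proof}

\subsection{Two-step expansion and variance estimation}

Let $E_*$ denote expectation given the selection data. These data determine $\hat g$ and $\hat U$. Given them, the selected errors $\varepsilon_i$ are independent, with mean zero and bounded variance. In the selected sample,
\[
 Y=X'\beta_0+\ell_n(\hat g)+r+\varepsilon,\qquad r=\ell_0(g_0)-\ell_n(\hat g),\qquad\|r\|_T=O_p(a_n+\rho).
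\]
Lemma~\ref{lem:second} and \eqref{eq:rate2} give a product bound that serves both parts of the theorem:
\begin{equation}\label{eq:product}
 \|\hat U-U\|_T^2\,\big(1+n\|r\|_T^2\big)=o_p(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Proposition~\ref{prop:rate} bounds the smoothing parameters. By \eqref{eq:product}, $\hat Q\to_pQ\succ0$. Together with Lemma~\ref{lem:second}, this gives the second-stage regression full rank w.h.p. Partial regression yields
\[
 \hat Q(\hat\beta-\beta_0)=P_nT\hat U(\varepsilon+r)=P_nTU(\varepsilon+r)+o_p(n^{-1/2}),
\]
because $nE_*|P_nT(\hat U-U)(\varepsilon+r)|^2$ is at most a constant times the left side of \eqref{eq:product}.

Write $r=(\ell_0-\ell_n)(\hat g)-\{\ell_0(\hat g)-\ell_0(g_0)\}$. The mean value theorem for the first term and a second-order expansion of the second give
\[
 P_nTUr=P_nTU(\ell_0-\ell_n)(g_0)-P_nh\Delta+O_p(b_n\rho+\rho^2).
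\]
The first average has mean zero, since $E[U\mid g_0,T=1]=0$, and is $O_p(a_n/\sqrt n)$. By \eqref{eq:rate2} and Proposition~\ref{prop:influence}, $P_nTUr=-P_n\chi+o_p(n^{-1/2})$. This proves the expansion.

The variable $\psi=TU\varepsilon-\chi$ has mean zero and finite variance. Its two terms are uncorrelated, because $\chi$ is a function of $(D,X)$. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to show $\|\hat\psi-\psi\|_n=o_p(1)$. Cauchy--Schwarz and the law of large numbers then give $P_n\hat\psi\to_p0$ and $P_n\hat\psi\hat\psi'\to_pE\psi\psi'$.

\emph{The outcome term.} Let $\mathsf P$ be the projection on all $d_X+\kappa$ second-stage regressors, so that $\hat\varepsilon=(I-\mathsf P)(\varepsilon+r)$. Since $E_*\|\mathsf P\varepsilon\|_T^2\leq C\kappa/n$,
\[
 \|\hat\varepsilon-\varepsilon\|_T\leq\|\mathsf P\varepsilon\|_T+\|r\|_T=O_p(\mu_n),\qquad\mu_n=\sqrt{\kappa/n}+a_n+\rho.
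\]
Each row of $I-\mathsf P$ has length at most one, so $E_*\hat\varepsilon_i^2\leq C+n\|r\|_T^2$ for every selected $i$. By \eqref{eq:product}, $E_*\|(\hat U-U)\hat\varepsilon\|_T^2=o_p(1)$. Conditional Markov's inequality now gives
\[
 \|\hat U\hat\varepsilon-U\varepsilon\|_T\leq\|(\hat U-U)\hat\varepsilon\|_T+C\|\hat\varepsilon-\varepsilon\|_T=o_p(1).
\]

\emph{The loading.} The spline $\hat\ell-\ell_n$ takes the values $r+\varepsilon-\hat\varepsilon-X'(\hat\beta-\beta_0)$ at $\hat g$. By part (i) and the preceding bounds, these have norm $O_p(\mu_n)$. Lemma~\ref{lem:second} and \eqref{eq:rate3} yield
\[
 \|\nabla\hat\ell(\hat g)-\nabla\ell_0(g_0)\|_T=O_p(J\mu_n+b_n+\rho)=o_p(1).
\]
Put $d_0=\nabla\ell_0(g_0)'\partial_\eta g(X;\eta_0)$ and $\hat d=\nabla\hat\ell(\hat g)'\partial_\eta g(X;\hat\eta)$. Then $d_0$ is bounded, $\|\hat d-d_0\|_T=o_p(1)$, and $\hat h-h=T(\hat U-U)\hat d+TU(\hat d-d_0)$. Use $\|\Psi\|_\infty\leq C\sqrt q$ for the first term and \eqref{eq:gram} for the second:
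\[
 |P_n\Psi(\hat h-h)'|\leq C\sqrt q\,\|\hat U-U\|_T\|\hat d\|_T+C\|\hat d-d_0\|_T=o_p(1),
\]
because $\sqrt q\,\bar c_n\to0$. By \eqref{eq:cheb} and $E\Psi h'=\mathcal Iw_n$, it follows that $|\hat\gamma-\mathcal Iw_n|=o_p(1)$.

\emph{The selection term.} Replacing $\hat\eta$ by $\eta_0$ changes the observed or working weights by $o_p(1)$ uniformly. Hence \eqref{eq:gram} and the matrix law of large numbers give $\|\hat{\mathcal I}-\mathcal I\|_{\op}=o_p(1)$. Let $\hat A=\hat{\mathcal I}+S/n$ and $\hat w=\hat A^{-1}\hat\gamma$. W.h.p., $\hat A\succeq cI$ and $\hat A\succeq S/n$, so $\|\hat A^{-1}(S/n)^{1/2}\|_{\op}\leq C$. By \eqref{eq:conseq},
\[
 |\hat w-w_n|=\big|\hat A^{-1}(\hat\gamma-\hat{\mathcal I}w_n-Sw_n/n)\big|
 \leq C|\hat\gamma-\hat{\mathcal I}w_n|+C|S^{1/2}w_n|/\sqrt n=o_p(1).
\]
Finally, $\hat\chi=\hat w'\Psi s(D,\hat\eta)$, and the score is bounded and Lipschitz near $\eta_0$. Therefore
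\[
 \|\hat\chi-\chi\|_n\leq C\big\{|\hat w-w_n|+\|v_n-v^*\|_n+\|\Delta\|_n\big\}=o_p(1).\qedhere
\]
\end{proof}

\end{document}
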